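# Lifting Is Free for Poisson Phase Retrieval: Efficiency of the Convex Maximum-Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the statistical accuracy of the convex program for Poisson phase retrieval that Odor et al. solve by the Frank-Wolfe algorithm. The program has $p^2$ variables, and its solution typically does not have rank one. We show that it nevertheless loses nothing to first order. With $n$ complex Gaussian measurements, the squared error is $(1+o(1))\,p/n$ whenever the numbers of measurements and of photons are both large compared with $p$. No estimator achieves a smaller constant. We also determine the exact cost of an overly small nuclear norm constraint, and give a stopping rule under which Frank-Wolfe iterates enjoy the same guarantee.

## 1. Introduction

In photon-limited imaging, a signal $x^\natural\in\mathbb C^p$ is observed through independent counts
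$$y_i\sim\mathrm{Poisson}\big(|a_i^Hx^\natural|^2\big),\qquad i=1,\dots,n,$$
where the vectors $a_i$ are known. Maximum-likelihood (ML) estimation of $x^\natural$ is a non-convex problem. Following PhaseLift [2, 3], Odor et al. [1] replace it with
$$\min\{f(X):X\in\mathcal X_c\},\tag{1}$$
where $A_i:=a_ia_i^H$ and
$$f(X):=\sum_{i=1}^n\big\{\mathrm{Tr}(A_iX)-y_i\log \mathrm{Tr}(A_iX)\big\},\qquad \mathcal X_c:=\{X\succeq0:\mathrm{Tr}\,X\le c\}.$$
They set $c$ to the mean count $\bar y$, and report a leading unit eigenvector $\hat v$ of the solution $\hat X$.

Their theorem says that Frank-Wolfe solves (1). We ask whether the solution keeps the property for which one uses a likelihood in the first place: *is it statistically efficient?* There are two reasons for doubt.

1. The lifted signal $X^\natural:=x^\natural(x^\natural)^H$ lies on the boundary of a parameter set of dimension $p^2$, which may far exceed $n$. Classical likelihood theory does not apply, and the extra variables can fit noise.
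2. The gradient of $f$ at $X^\natural$ has infinite variance for Gaussian measurements, because of the logarithmic singularity that motivated [1].

In this paper, we show that the answer is yes, and that the singularity is what suppresses the extra variables. Let $s:=\|x^\natural\|_2^2$. Theorem 5.1 gives, for Gaussian measurements and every $c$,
$$\sin^2\angle(\hat v,x^\natural)=(1+o_P(1))\,\frac pn\left[\frac1s+\Big(1-\frac cs\Big)_+^2\right].\tag{2}$$
For $c\ge s$, this matches a lower bound valid for all estimators. The best previous guarantee we know for a lifted estimator under Poisson noise [7] has the optimal order but an unspecified constant, and requires a tuned Huber loss.

## 2. A Benchmark for All Estimators

Unless stated otherwise, the $a_i$ are independent standard complex Gaussian vectors, so that $\mathbb EA_i=I$. Then $s$ is the mean count per measurement, and $ns$ is the expected number of photons. Limits are taken along any sequence of problems with
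$$p\to\infty,\qquad m:=\frac{\min\{n,ns\}}p\to\infty.\tag{3}$$
The ratio $m$ may grow arbitrarily slowly, and $s$ may tend to zero or to infinity. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the nuclear norm.

The following bound is a Poisson version of the known limit for estimating a pure quantum state [15, 16, 17]. It holds for arbitrary measurement vectors.

**Proposition 2.1.** *Fix any vectors $a_i$ with $\sum_iA_i\preceq\psi I$. Let $x^\natural$ be uniform on the sphere of known radius $\sqrt s$. For every estimator $\tilde v$ and every $t$,*
$$\mathbb P\{\sin^2\angle(\tilde v,x^\natural)\le t\}\le\mathbb P\{\mathrm{Beta}(p-1,J+1)\le t\},\qquad J\sim\mathrm{Poisson}(\psi s).$$
*If $p\to\infty$ and $\psi s/p\to\infty$, the right side tends to zero at $t=(1-\epsilon)p/(\psi s)$, for every fixed $\epsilon>0$.*

For Gaussian measurements, we can take $\psi=(1+o(1))n$ with probability tending to one. Hence no estimator can guarantee a squared sine below $p/(ns)$, or a squared distance below $p/n$, to first order. We call an estimator that attains these values *efficient*.

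## 3. The Price of the Rule of Thumb

By (2), a generous constraint costs nothing. A constraint $c<s$ multiplies the squared sine by $1+s(1-c/s)^2$.

The rule $c=\bar y$ of [1] gives $c<s$ about half of the time. (The tail estimate in the proof of [1, Proposition 3.1] bounds $\bar y$ from above, so it does not exclude this.) The consequence is as follows.

**Proposition 3.1.** *Let $c=\bar y$ and $T:=(s-\bar y)\sqrt{n/(s^2+s)}$. Then $T$ converges in distribution to a standard normal variable, and*
$$\sin^2\angle(\hat v,x^\natural)=(1+o_P(1))\,\frac p{ns}\Big(1+\frac sn\,T_+^2\Big).$$
*With $c=2\bar y$, the factor in the last parentheses is replaced by $1$.*

Thus the rule of thumb yields an efficient direction exactly when $s=o(n)$. For brighter signals it leaves an error floor $pT_+^2/n^2$, which more light does not reduce. Doubling $c$ removes the floor.

## 4. Review of Statistical Guarantees

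We explain in this section why existing results do not determine the accuracy of (1).

The stability bounds for PhaseLift [3, 4] treat the noise as adversarial. For Poisson noise, Chen and Candès [5] analyze a truncated gradient method at high counts, and Dirksen et al. [6] analyze a spectral method at low counts. McRae [8] proves a deterministic landscape inequality for the factored Poisson loss, and leaves its statistical consequences open.

The closest result is due to Huang, Li, and Needell [7]. They prove that convex and non-convex Huber estimators have error $O(\min\{\sqrt s,\sqrt{p/n}\})$ when $n\ge Cp$, and that this order is minimax. Their theorem covers sub-Gaussian measurements and has exponentially small failure probability. It does not identify the constant, and its truncation level is tuned to $s$. Our result is restricted to Gaussian measurements, but gives the optimal constant for the unmodified likelihood. We use a related truncation, though only inside the proof.

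Exact asymptotic errors are available for spectral methods [9] and for Bayesian estimation and message passing [10], with $n/p$ and the noise model fixed. These analyses do not cover (1). In phase synchronization, Gao and Zhang [11] showed that a semidefinite relaxation attains the exact minimax constant. That model observes the entries of the lifted matrix directly in Gaussian noise.

In quantum tomography, ML estimation at the boundary has been studied through a local Gaussian approximation [12, 13]. That approximation needs a finite Fisher information in the lifted model, which fails here.

## 5. Efficiency Guarantee

We state the result for approximate solutions. The Frank-Wolfe algorithm computes at each iterate the quantity
$$\mathrm{gap}(X):=\max_{V\in\mathcal X_c}\langle\nabla f(X),X-V\rangle,$$
which vanishes at the minimizers of (1). Terms of $f$ with $y_i=0$ are understood to be linear.

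**Theorem 5.1.** *Assume (3). Let $c>0$ depend on the data in any way. Let $\hat X\in\mathcal X_c$ be any point with $f(\hat X)<\infty$ and*
$$\mathrm{gap}(\hat X)\le p/\log m.$$
*Define*
$$\eta:=\Big(1-\frac cs\Big)_+,\qquad r(\eta):=\sqrt{\frac pn\Big(\frac1s+\eta^2\Big)}.$$
*Then the following hold.*

1. $\sin\angle(\hat v,x^\natural)=(1+o_P(1))\,r(\eta)$.
2. $\big\|\hat X/\mathrm{Tr}\hat X-X^\natural/s\big\|_*=(2+o_P(1))\,r(\eta)$.
3. $\mathrm{Tr}\hat X=\min\{c,s\}+o_P(s\,r(\eta))$.
4. $1-\|\hat X\|/\mathrm{Tr}\hat X=O_P\big(r(\eta)/\sqrt{\log m}\big)$.

*Consequently, if $c\ge s$, the estimate $\hat x:=\|\hat X\|^{1/2}\hat v$ satisfies*
$$\min_{\varphi}\|e^{\mathrm i\varphi}\hat x-x^\natural\|^2=(1+o_P(1))\,\frac pn .$$

The theorem holds along every sequence satisfying (3). So for each $\epsilon>0$ there is a $C_\epsilon$ such that, when $p,m\ge C_\epsilon$ and $c\ge s$, the error is within a factor $1+\epsilon$ of the benchmark with probability at least $1-\epsilon$. In particular, $O(p)$ measurements and $O(p)$ photons suffice.

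Since $m\le n$, one may stop as soon as the gap is below $p/\log n$, whatever the photon count. Zhao and Freund [18] bound the number of adaptive Frank-Wolfe steps needed to reach a prescribed gap.

We sketch the idea. Let $\lambda_i:=|a_i^Hx^\natural|^2/s$. Mass that $\hat X$ places orthogonally to $x^\natural$ predicts light at detectors where $\lambda_i$ is nearly zero. The Fisher information for this mass is proportional to $\mathbb E[1/\lambda_i]=\infty$, and in a finite sample it is effectively of order $\log m$. The spurious mass is therefore smaller than the statistical error by a factor $\sqrt{\log m}$. We prove this with a dual certificate, in the spirit of [3, 4], whose weights concentrate on the dark detectors. We then linearize the optimality condition on most of the measurements, and use dual feasibility to control the heavy tails.

## 6. Non-Tightness of the Relaxation

One might suspect that (1) is efficient because it returns the rank-one ML estimator. This is not the case: the last estimate of Theorem 5.1 has the exact order.

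**Proposition 6.1.** *In Theorem 5.1, suppose also that $c\ge s$ and $\log n=o(p)$. Then*
$$\sqrt{\frac{ns\log m}{p}}\left(1-\frac{\|\hat X\|}{\mathrm{Tr}\hat X}\right)$$
*is bounded away from zero and infinity in probability. In particular, $\mathrm{rank}\,\hat X\ge2$ with probability tending to one.*

## 7. Discussion

The argument also applies to ML quantum state tomography [19], an application suggested in [1]. Measuring a pure state $v^\natural$ with the uniform POVM produces a unit vector $o$ with density $p|o^Hv^\natural|^2$ relative to the uniform law.

**Corollary 7.1.** *Measure a $\mathrm{Poisson}(N)$ number of copies, where $p\to\infty$ and $N/p\to\infty$. Let $\hat S$ maximize $\sum_j\log(o_j^HSo_j)$ over all density matrices. Then*
$$\tfrac12\|\hat S-v^\natural(v^\natural)^H\|_*=(1+o_P(1))\sqrt{p/N},$$
*and the leading eigenvector of $\hat S$ has infidelity $(1+o_P(1))\,p/N$.*

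The order $\sqrt{p/N}$ is known for projected least squares [14]. The infidelity here agrees to first order with $(p-1)/(N+p)$, the optimal mean infidelity for collective measurements on $N$ copies of a state known to be pure [15, 16].

Our results have two limitations. The remainders in the proof decay only as a power of $1/\log m$, so we obtain no useful numerical bound at moderate oversampling. The coded diffraction patterns used in the experiments of [1] are also not covered.

## 8. Proofs

We write $C$ for absolute constants. The relation $U\lesssim V$ means that $U\le O_P(1)V$ with probability tending to one, and $o(V)$ means $o_P(1)V$. We use standard net arguments, concentration inequalities, and the Davis-Kahan theorem [20].

### 8.1. Proof of Proposition 2.1

Add measurement vectors so that $\sum_iA_i=\psi I$; the estimator is free to ignore the added counts. The total count $J$ is then $\mathrm{Poisson}(\psi s)$. The posterior density of $v:=x^\natural/\sqrt s$ is proportional to $|\Pi(v)|^2$, where $\Pi(v):=\prod_i(a_i^Hv)^{y_i}$ is a homogeneous polynomial of degree $J$.

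Choose coordinates in which $\tilde v=e_1$, and write $v=(v_1,v')$. Expand
$$\Pi(v)=\sum_{k=0}^Jv_1^{J-k}\Pi_k(v'),$$
with $\Pi_k$ homogeneous of degree $k$. Under the prior, the phase of $v_1$, the direction of $v'$, and $\|v'\|^2\sim\mathrm{Beta}(p-1,1)$ are independent. Averaging over the phase removes the cross terms of $|\Pi|^2$.

The posterior law of $\|v'\|^2=\sin^2\angle(\tilde v,x^\natural)$ is therefore a mixture of the laws $\mathrm{Beta}(p-1+k,J-k+1)$. Each of these stochastically dominates $\mathrm{Beta}(p-1,J+1)$. In the stated limit, the latter variable equals $(1+o(1))p/(\psi s)$. ∎

### 8.2. Proof of Proposition 3.1

The $y_i$ are independent geometric variables with mean $s$, variance $s+s^2$, and third absolute central moment at most $C(s+s^3)$. Their Lyapunov ratio is at most $C/\sqrt{\min\{n,ns\}}$, so $T$ is asymptotically standard normal.

For $c=\bar y$, we have $s\eta^2=T_+^2(s+1)/n$. For $c=2\bar y$, we have $\eta=0$ with probability tending to one. Both claims now follow from Theorem 5.1. ∎

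### 8.3. Proof of Theorem 5.1

Set
$$\delta:=m^{-1/2},\qquad\Lambda:=\log m,\qquad r_0:=\sqrt{p/(ns)},\qquad\gamma:=r_0^2/\Lambda .$$
Both $r_0$ and $\sqrt{p/n}$ are at most $\delta$.

Rotate so that $x^\natural=\sqrt s\,e_1$, and let $P:=I-e_1e_1^H$. Multiplying $a_i$ by a phase does not change $A_i$, so we may write $a_i=(\sqrt{\lambda_i},b_i)$. Here $\lambda_i$ is standard exponential, and $b_i\in\mathbb C^{p-1}$ is standard complex Gaussian and independent of $(\lambda_i,y_i)$. Put $Y_i:=y_i/s$. We write $\mathbb E_n$ for the average over $i$, and usually omit the index.

Let $\nu\ge0$ be the smallest number with $\nabla f(\hat X)+\nu I\succeq0$. Then
$$\mathrm{gap}(\hat X)=\langle\nabla f(\hat X)+\nu I,\hat X\rangle+\nu(c-\mathrm{Tr}\hat X),$$
and both terms are non-negative. Define
$$\theta:=\frac\nu{n+\nu},\qquad X:=\frac{\hat X}{s(1-\theta)},\qquad u:=a^HXa,\qquad w:=\frac Yu,$$
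with $w:=0$ when $Y=0$. Also define
$$\Psi:=(1-\theta)\mathbb E_nA+\theta I,\qquad G:=\mathbb E_n[wA]-\Psi .$$
Then $G=-(\nabla f(\hat X)+\nu I)/(n+\nu)$. Dividing the bound on the gap by $ns$ gives
$$G\preceq0,\qquad-\langle G,X\rangle\le\gamma,\tag{4}$$
$$c/s\ge(1-\theta)\mathrm{Tr}X,\qquad\theta\,[c/s-(1-\theta)\mathrm{Tr}X]\le\gamma.\tag{5}$$

The lemmas below do not use (5). They hold for any data-dependent $X\succeq0$ and $\theta\in[0,1]$ satisfying (4). Throughout them, $r:=r(\theta)\le\sqrt2\,\delta$.

We first truncate the noise. Let $\xi:=Y/\lambda-1$, and let $\zeta$ be its projection onto $[-M,M]$, where $M:=\sqrt{n\Lambda/(ps)}$. Define
$$q:=1+\zeta\ge0,\qquad\sigma:=\sqrt Y-\sqrt{q\lambda}.$$

**Lemma 8.1.** *The following hold.*

1. $\mathbb E\big[(1+\lambda)\,|\mathbb E[\zeta\mid\lambda]|\big]\le C\sqrt\gamma$ *and* $\mathbb E[(1+\lambda)^2\zeta^2]\le C\Lambda/s$.
2. $\mathbb E[q\mid\lambda]\le3$ *and* $\mathbb E[q\,\mathbf 1\{|\xi|>M\}]\le C\delta\Lambda$.
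3. $\mathbb E\sigma^2\le C\gamma$.
4. $s\,\mathbb E_n[\lambda\zeta^2]=1+o(1)$ *and* $|\mathbb E_n[\lambda\zeta]|\lesssim r_0$.

*Proof.* See Section 8.4.

The truncated noise matrix is $Z:=\mathbb E_n[\zeta A]+\theta(\mathbb E_nA-I)$. It satisfies
$$G=Z-\mathbb E_n[(q-w)A].\tag{6}$$
Let $z:=\mathbb E_n[(\zeta+\theta)\sqrt\lambda\,b]$ denote the last $p-1$ entries of $Ze_1$.

**Lemma 8.2.** *The following hold.*

1. $\|\mathbb E_nA-I\|\lesssim\sqrt{p/n}$ *and* $\|\mathbb E_n[qA]-I\|+\|\mathbb E_n[qbb^{\mathsf T}]\|=o(1)$.
2. $\|Z\|\lesssim r\sqrt\Lambda$, $\ |Z_{11}|\lesssim r$, *and* $\|z\|=(1+o(1))r$.
3. *For deterministic $\tau$ with $\max\{r_0,p/n\}\le\tau\le\delta$, we have $\Lambda/2\le\log(1/\tau)\le\Lambda$ and*
$$\Big\|\mathbb E_n\Big[\frac{qA}{\lambda+\tau}\Big]-\log(1/\tau)P\Big\|\lesssim\sqrt\Lambda,\qquad\mathbb E_n\Big[\frac q{\lambda+\tau}\Big]\lesssim\Lambda .$$
4. *For deterministic $K\to\infty$, simultaneously for all $\rho\in\mathbb C^n$,*
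$$\sup_{\|v\|=1}\mathbb E_n\big[\sqrt q\,|\rho|\,|b^Hv|\big]\le K\,\mathbb E_n\big[\sqrt q\,|\rho|\big]+o(1)\,\big(\mathbb E_n|\rho|^2\big)^{1/2}.$$

*Proof.* See Section 8.5.

Now write
$$\Delta:=X-e_1e_1^H=\begin{pmatrix}\alpha&h^H\\h&H\end{pmatrix},\qquad\mu:=\mathrm{Tr}H,\qquad Q:=r+\|\Delta\|_* .$$
Note that $H\succeq0$. The next lemma shows that the diagonal blocks are negligible.

**Lemma 8.3.** *We have $Q\lesssim1$, $\ |\mathrm{Tr}\Delta|\lesssim(p^{-1/2}+\delta)Q$, and $\mu\lesssim Q/\sqrt\Lambda$.*

*Proof.* See Section 8.6.

The last lemma identifies the off-diagonal block.

**Lemma 8.4.** *We have $\|h-z\|=o(Q)$.*

*Proof.* See Section 8.7.

By Lemma 8.3, $|\alpha|+\mu=o(Q)$. Hence
$$\|\Delta\|_*=2\|h\|+o(Q)=2r+o(Q).$$
It follows that $Q\lesssim r$, that $\|\Delta\|_*=(2+o(1))r$, and that $\mathrm{Tr}X=1+o(r)$. Moreover, $\mathrm{Tr}X-\|X\|\le\mu\lesssim r/\sqrt\Lambda$.

Since $\|z\|^2=o(r)$, the matrix $X$ is within $o(r)$ of $\binom1z\binom1z^H$ in norm. By the Davis-Kahan theorem, its leading eigenvector makes an angle $o(r)$ with $\binom1z$, and therefore an angle $(1+o(1))r$ with $e_1$.

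It remains to identify $\theta$. The first inequality of (5), together with $\theta\ge0$, gives $\theta\ge\eta-|\mathrm{Tr}\Delta|$. By the second, either $\theta\le\sqrt\gamma$ or $c/s-(1-\theta)\mathrm{Tr}X\le\sqrt\gamma$. In both cases,
$$|\theta-\eta|\le|\mathrm{Tr}\Delta|+\sqrt\gamma=o(r).$$
The function $r(\cdot)$ is $\sqrt{p/n}$-Lipschitz, so $r(\eta)=(1+o(1))r$. As $\hat X=s(1-\theta)X$, all four claims follow.

If $c\ge s$, they give $\|\hat x\|=\sqrt s\,(1+o(r_0))$. The squared distance is then $(1+o(1))sr_0^2=(1+o(1))p/n$. ∎

### 8.4. Proof of Lemma 8.1

Let $\ell:=s\lambda$. Given $\lambda$, the Poisson moments yield
$$\mathbb E\xi=0,\quad\mathbb E|\xi|\le2,\quad\mathbb E\xi^2=\ell^{-1},\quad\mathbb E\xi^4=3\ell^{-2}+\ell^{-3},\quad\mathbb E\xi^6\le C(\ell^{-3}+\ell^{-5}).$$
Note that $1/(sM)=\sqrt\gamma$. Define
$$\lambda_*:=\max\Big\{\frac1{sM},\frac1{sM^2}\Big\}=\max\Big\{\frac{r_0}{\sqrt\Lambda},\frac p{n\Lambda}\Big\}\in[m^{-2},\delta].$$
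The fourth moment gives
$$\mathbb E\big[\ell\xi^2\mathbf 1\{|\xi|>M\}\mid\lambda\big]\le\frac3{\ell M^2}+\frac1{(\ell M)^2}\le\frac{4\lambda_*}\lambda\qquad(\lambda\ge\lambda_*).\tag{7}$$

*Part 1.* By (7) and $\mathbb E[\xi\mid\lambda]=0$, we have $|\mathbb E[\zeta\mid\lambda]|\le4\sqrt\gamma\,\lambda_*/\lambda^2$ for $\lambda\ge\lambda_*$. For every $\lambda$, we have
$$\mathbb E[|\zeta|\mid\lambda]\le2\min\{1,M\}=2\sqrt\gamma/\lambda_*.$$
Since $\zeta^2\le\min\{\xi^2,M|\zeta|\}$, we also have $\mathbb E[\zeta^2\mid\lambda]\le2/(s\max\{\lambda,\lambda_*\})$. Integrating over $\lambda$ proves both bounds.

*Part 2.* The first bound follows from $q\le1+|\xi|$. By Chebyshev's inequality and $q\le1+M$,
$$\mathbb E[q\mathbf 1\{|\xi|>M\}\mid\lambda]\le\min\{3,2\lambda_*/\lambda\}.$$
The mean of the right side is at most $C\delta\Lambda$.

*Part 3.* We have
$$\sigma^2=\lambda\big(\sqrt{1+\xi}-\sqrt{1+\zeta}\big)^2\le\lambda\min\{|\xi|,\xi^2\}\mathbf 1\{|\xi|>M\}.$$
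The density of $\ell$ is at most $1/s$. Therefore
$$\mathbb E\sigma^2\le s^{-2}\int_0^\infty\ell\;\mathbb E\big[\min\{|\xi|,\xi^2\}\mathbf 1\{|\xi|>M\}\mid\ell\big]\,d\ell .$$

- If $M\le1$, the integrand is at most $1$ for $\ell\le M^{-2}$, and at most $CM^{-4}\ell^{-2}$ beyond that point.
- If $M>1$, it is at most $2\ell$ for $\ell\le M^{-1}$, and at most $CM^{-5}(\ell^{-2}+\ell^{-4})$ beyond that point.

In both cases, $\mathbb E\sigma^2\le C(sM)^{-2}=C\gamma$.

*Part 4.* The variable $\ell\xi^2$ has conditional mean $1$ and conditional second moment $3+1/\ell$. Its part on $\{\lambda<\delta\}$ has mean at most $\delta$. The empirical mean of the remaining part has variance at most $3/n+1/(ns\delta)$, which tends to zero. Thus $\mathbb E_n[\ell\xi^2]=1+o(1)$.

By (7), $\mathbb E[\ell(\xi^2-\zeta^2)]\le\mathbb E\min\{1,4\lambda_*/\lambda\}\to0$, which proves the first claim. Finally, $\mathbb E_n[\lambda\zeta]$ has mean $O(\sqrt\gamma)$ and variance at most $1/(ns)$. ∎

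### 8.5. Proof of Lemma 8.2

For any bounded real function $t$ of $(\lambda,y)$, we claim that
$$\big\|\mathbb E_n[tA]-\mathbb E[t\lambda]\,e_1e_1^H-\mathbb E[t]\,P\big\|+\big\|\mathbb E_n[tbb^{\mathsf T}]\big\|\lesssim\sqrt{\frac pn\mathbb E[t^2(1+\lambda)^2]}+\frac pn\|t\|_\infty.\tag{8}$$
Condition on all the pairs $(\lambda_i,y_i)$. For unit vectors $v,v'$, the variables $v^H(bb^H-I)v'$ and $v^Hbb^{\mathsf T}v'$ are centered and uniformly sub-exponential. Bernstein's inequality and a union bound over $1/4$-nets give
$$\|\mathbb E_n[t(bb^H-I)]\|+\|\mathbb E_n[tbb^{\mathsf T}]\|\le C\sqrt{(p/n)\mathbb E_nt^2}+C(p/n)\|t\|_\infty$$
with probability at least $1-Ce^{-p}$. The remaining terms are $\mathbb E_nt-\mathbb Et$, $\ \mathbb E_n[t\lambda]-\mathbb E[t\lambda]$, and $\mathbb E_n[t\sqrt\lambda\,b]$. Bounding these by their second moments proves (8).

*Part 1.* Apply (8) with $t=1$ and with $t=\zeta$. By Lemma 8.1 and $pM/n=r_0\sqrt\Lambda$, the second choice gives
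$$\|\mathbb E_n[\zeta A]\|+\|\mathbb E_n[\zeta bb^{\mathsf T}]\|\lesssim r_0\sqrt\Lambda=o(1).\tag{9}$$

*Part 2.* The bound on $\|Z\|$ follows from (9) and Part 1. By Lemma 8.1,
$$|Z_{11}|\le|\mathbb E_n[\lambda\zeta]|+\theta|\mathbb E_n\lambda-1|\lesssim r.$$
Write $z=r_0z_0+\theta\sqrt{p/n}\,z_1$, where
$$z_0:=\sqrt{ns/p}\;\mathbb E_n[\zeta\sqrt\lambda\,b],\qquad z_1:=\sqrt{n/p}\;\mathbb E_n[\sqrt\lambda\,b].$$
Conditionally, the $p-1$ coordinate pairs of $\sqrt p\,(z_0,z_1)$ are independent Gaussian vectors with covariance
$$\begin{pmatrix}s\,\mathbb E_n[\lambda\zeta^2]&\sqrt s\,\mathbb E_n[\lambda\zeta]\\ \sqrt s\,\mathbb E_n[\lambda\zeta]&\mathbb E_n\lambda\end{pmatrix}=I_2+o(1).$$
So the Gram matrix of $z_0,z_1$ tends to $I_2$. This gives $\|z\|=(1+o(1))r$ uniformly in $\theta$.

*Part 3.* The bounds on $\log(1/\tau)$ follow from $\max\{r_0,p/n\}\ge1/m$. For $t=1/(\lambda+\tau)$, we have $\mathbb Et=\log(1/\tau)+O(1)$ and $\mathbb E[t\lambda]\le1$. The right side of (8) is then at most $C\sqrt{p/(n\tau)}+p/(n\tau)\le C$.

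For $t=\zeta/(\lambda+\tau)$, each estimate leading to (9) grows by at most a factor $1/\tau$. Thus $\|\mathbb E_n[tA]\|\lesssim r_0\sqrt\Lambda/\tau\le\sqrt\Lambda$. Adding the two choices of $t$ proves the matrix bound. The scalar bound follows from $\mathbb E[q\mid\lambda]\le3$.

*Part 4.* Let $F(v):=\big(\mathbb E_n[q(|b^Hv|-K)_+^2]\big)^{1/2}$. By the Cauchy-Schwarz inequality, it suffices to show that $\sup_{\|v\|=1}F(v)=o(1)$.

Take a $1/2$-net $\mathcal V$ of the unit sphere with $|\mathcal V|\le5^{2p}$. The unit ball lies in the convex hull of $2\mathcal V$, and $F$ is convex. So the supremum is at most $\max_{v\in\mathcal V}F(2v)$.

Conditionally, $F(2v)$ is a $2\sqrt{(1+M)/n}$-Lipschitz function of the Gaussian vector $(b_i^Hv)_i$. Its second moment is at most $4e^{-K^2/4}\mathbb E_nq$. Gaussian concentration and a union bound give
$$\max_{v\in\mathcal V}F(2v)\lesssim e^{-K^2/8}+\sqrt{p(1+M)/n}\to0.\qquad∎$$

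### 8.6. Proof of Lemma 8.3

Since $wu=Y$, condition (4) gives $|\langle\Psi,X\rangle-\mathbb E_nY|\le\gamma$. We have $\|\Psi-I\|\lesssim\delta$ and $\mathbb E_nY=1+o(1)$. Hence $\mathrm{Tr}X=1+o(1)$ and $Q\lesssim1$. Moreover,
$$|\langle\Psi,\Delta\rangle|\le|\mathbb E_n[Y-\lambda]|+\theta|\mathbb E_n\lambda-1|+\gamma\lesssim r/\sqrt p+\gamma .$$
Together with $|\langle\Psi-I,\Delta\rangle|\lesssim\delta Q$, this proves the bound on $\mathrm{Tr}\Delta$.

To bound $\mu$, define
$$g:=\sqrt{qu}-\sqrt{w\lambda},\qquad D^2:=\mathbb E_n[g^2+\sigma^2].$$
Using $\sigma=\sqrt{wu}-\sqrt{q\lambda}$, one checks the identities
$$g^2-\sigma^2=(q-w)(u-\lambda),\tag{10}$$
$$g+\sigma=(\sqrt q+\sqrt w)(\sqrt u-\sqrt\lambda),\tag{11}$$
$$\sqrt q\,g-\sqrt w\,\sigma=(q-w)\sqrt u.\tag{12}$$

By (4), $\langle G,\Delta\rangle=\langle G,X\rangle-G_{11}\ge-\gamma$. Then (6) and (10) give $\mathbb E_n[g^2-\sigma^2]\le\langle Z,\Delta\rangle+\gamma$. Expand $\langle Z,\Delta\rangle$ in blocks, and apply Lemma 8.2(2) and Lemma 8.1(3). With $B:=\sqrt\Lambda\,\mu$, we obtain
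$$D^2\lesssim r(Q+B).\tag{13}$$

Next let $k:=\sqrt u-\sqrt\lambda$, so that $u-\lambda=2\sqrt\lambda\,k+k^2$. By (11), $\mathbb E_n[qk^2]\le2D^2$. Pair the matrix in Lemma 8.2(3), for $\tau=\delta$, with $\Delta$. The Cauchy-Schwarz inequality gives
$$\Lambda\mu\lesssim\sqrt\Lambda\,Q+\mathbb E_n\left[\frac{q\,(2\sqrt\lambda\,|k|+k^2)}{\lambda+\delta}\right]\lesssim\sqrt\Lambda\,Q+\sqrt\Lambda\,D+\frac{D^2}\delta .$$
Substituting (13), and using $r\le Q$ and $r\le\sqrt2\,\delta$, we get
$$B\lesssim Q+\sqrt{Q(Q+B)}+\frac{Q+B}{\sqrt\Lambda}.$$
Since $\Lambda\to\infty$, it follows that $B\lesssim Q$, as claimed. For later use, (13) now gives $D\lesssim Q$. ∎

### 8.7. Proof of Lemma 8.4

By (4), both $-G$ and $\mathbb E_n[wA]$ lie between $0$ and $\Psi$, so their norms are $\lesssim1$. Therefore
$$\|GXe_1\|\le\|G\|^{1/2}\,\|(-G)^{1/2}X^{1/2}\|_F\,\|X\|^{1/2}\lesssim\sqrt\gamma .$$

Let $\phi:=a^HXe_1/\sqrt u$, with $\phi:=0$ if $u=0$. Since $X\succeq0$, we have $|\phi|^2\le X_{11}\lesssim1$. Multiplying (6) by $Xe_1$ and using (12), we obtain
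$$\mathbb E_n[\sqrt q\,g\phi\,a]=Ze_1+Z\Delta e_1-GXe_1+\mathbb E_n[\sqrt w\,\sigma\phi\,a].$$
By the Cauchy-Schwarz inequality, the last term has norm
$$\lesssim\|\mathbb E_n[wA]\|^{1/2}(\mathbb E_n\sigma^2)^{1/2}\lesssim\sqrt\gamma.$$
Also $\|Z\Delta e_1\|\lesssim\delta\sqrt\Lambda\,Q$. Taking the last $p-1$ coordinates gives
$$\mathbb E_n[\sqrt q\,g\phi\,b]=z+o(Q).\tag{14}$$

Define the linearization error $\rho:=g\phi-2\sqrt q\,\mathrm{Re}(b^Hh)$. By Lemma 8.2(1),
$$\mathbb E_n[2q\,\mathrm{Re}(b^Hh)\,b]=\mathbb E_n[qbb^H]h+\mathbb E_n[qbb^{\mathsf T}]\bar h=h+o(Q).$$
In view of (14), it suffices to prove that $\|\mathbb E_n[\sqrt q\,\rho\,b]\|=o(Q)$. We already have $\mathbb E_n|\rho|^2\lesssim D^2+\|h\|^2\lesssim Q^2$. We now show that the weighted first moment of $\rho$ is much smaller.

Let $\varepsilon:=(\Lambda^{-1/2}+p^{-1/2})^{1/3}$. Lemma 8.3 gives $|\alpha|+\mu\lesssim\varepsilon^3Q\lesssim\varepsilon^3$. Call an index *good* if
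$$|\xi|\le M,\qquad\lambda\ge\varepsilon,\qquad b^HHb\le\mu/\varepsilon,$$
and *bad* otherwise. By Lemma 8.1(2), the bound $\mathbb E_n[q\,b^HHb]\lesssim\mu$, and Markov's inequality, we have $\mathbb E_n[q\mathbf 1_{\rm bad}]\lesssim\varepsilon$. Hence
$$\mathbb E_n[\sqrt q\,|\rho|\mathbf 1_{\rm bad}]\lesssim\sqrt\varepsilon\,Q.$$

For a good index, put $\omega:=b^Hh/\sqrt\lambda$ and $\kappa:=b^HHb/\lambda$. Then $\kappa\le\mu/\varepsilon^2=o(1)$, and $X\succeq0$ gives $|\omega|^2\le(1+\alpha)\kappa$. As no truncation occurs, $Y=q\lambda$ and $g=\sqrt q\,(u-\lambda)/\sqrt u$. Thus
$$\rho=\sqrt{q\lambda}\left[\frac{(\alpha+2\,\mathrm{Re}\,\omega+\kappa)(1+\alpha+\omega)}{1+\alpha+2\,\mathrm{Re}\,\omega+\kappa}-2\,\mathrm{Re}\,\omega\right].$$
The bracket has modulus at most $C(|\alpha|+\kappa)$. Therefore
$$\mathbb E_n[\sqrt q\,|\rho|\mathbf 1_{\rm good}]\lesssim|\alpha|+\mu/\sqrt\varepsilon\lesssim\varepsilon^{5/2}Q .$$

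Altogether, $\mathbb E_n[\sqrt q\,|\rho|]\lesssim\sqrt\varepsilon\,Q$. Lemma 8.2(4) with $K=\varepsilon^{-1/4}$ completes the proof. ∎

### 8.8. Proof of Proposition 6.1

Only the lower bound remains. Since $c\ge s$, Section 8.3 gives $r,|\alpha|,\|h\|\lesssim r_0$. We test the inequality $G\preceq0$ against a matrix that is correlated with the noise.

Let $\mathcal E$ be the set of indices with $\lambda\le p/(4n)$ or $\xi<-M$. The Poisson lower tail gives
$$\mathbb P\{\xi<-M\}\le\mathbb Ee^{-s\lambda M^2/2}\le\frac{2p}{n\Lambda}.$$
Hence the orthogonal complement $\mathcal S$ of $\{b_i:i\in\mathcal E\}$ in $\mathbb C^{p-1}$ has dimension $d\ge p/2$ with probability tending to one.

Put $\zeta':=\zeta\mathbf 1_{\mathcal E^c}$. Since $\zeta'\ge\zeta\mathbf 1\{\lambda>p/(4n)\}$, Lemma 8.1(1) gives $\mathbb E\zeta'\ge-C\sqrt\gamma$. By (7), $\mathbb E[\zeta'^2\mid\lambda]\ge1/(2s\lambda)$ for $\lambda\ge8\delta$, so $\mathbb E\zeta'^2\ge\Lambda/(Cs)$. The variance of $\mathbb E_n\zeta'^2$ is at most $M^2\mathbb E\zeta'^2/n\le C(\mathbb E\zeta'^2)^2/p$. Thus $\mathbb E_n\zeta'^2\gtrsim\Lambda/s$.

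Let $\tilde b_i$ be the projection of $b_i$ onto $\mathcal S$. Then $W_0:=\mathbb E_n[\zeta'\tilde b\tilde b^H]$ is the compression of $\mathbb E_n[\zeta bb^H]$ to $\mathcal S$. Condition on all the $(\lambda_i,y_i)$ and on the $b_i$ with $i\in\mathcal E$. The other $\tilde b_i$ are then independent standard Gaussian vectors in $\mathcal S$. A direct computation and the Gaussian Poincaré inequality give, respectively,
$$\mathbb E\|W_0\|_F^2\ge\frac{d^2}n\mathbb E_n\zeta'^2,\qquad\mathrm{Var}\,\|W_0\|_F\le\frac{Cd}n\mathbb E_n\zeta'^2 .$$
It follows that $\|W_0\|_F^2\gtrsim d\,r_0^2\Lambda$, while $\|W_0\|\lesssim r_0\sqrt\Lambda$ by (9). By second moments, $|\mathrm{Tr}W_0/d-\mathbb E\zeta'|\lesssim r_0\sqrt{\Lambda/p}$.

Define $W:=(I_{\mathcal S}+W_0/\|W_0\|)/d\succeq0$, extended by zero to $\mathbb C^p$. Then
$$\langle Z,W\rangle=\frac{\mathrm{Tr}W_0}d+\frac{\|W_0\|_F^2}{d\|W_0\|}+\theta\langle\mathbb E_nA-I,W\rangle\gtrsim r_0\sqrt\Lambda .$$
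We have $a^HWa=0$ on $\mathcal E$. Since $\log n=o(p)$, we also have $\max_ia_i^HWa_i\le2\max_i\|b_i\|^2/d\lesssim1$. So (4) and (6) yield
$$r_0\sqrt\Lambda\lesssim\mathbb E_n[(q-w)_+\mathbf 1_{\mathcal E^c}].$$

Outside $\mathcal E$ we have $Y\ge q\lambda$, and hence $(q-w)_+\le q\min\{1,|u-\lambda|/\lambda\}$. The indices with $\lambda\le r_0$ contribute $\lesssim r_0$. For the others, $1/\lambda\le5/(\lambda+\tau)$, where $\tau:=\max\{r_0,p/n\}$. Lemma 8.2(3) now gives
$$r_0\sqrt\Lambda\lesssim r_0+|\alpha|+\mathbb E_n\left[\frac{q\,|b^Hh|}{\sqrt{\lambda+\tau}}\right]+\Lambda\mu .$$
Apply Lemma 8.2(4) with $\rho=\sqrt{q/(\lambda+\tau)}$ and $K=\Lambda^{1/4}$. Since $\mathbb E[q/\sqrt\lambda]\le C$, the third term is $o(r_0\sqrt\Lambda)$. Therefore $\mu\gtrsim r_0/\sqrt\Lambda$.

Finally, $\|X\|\le X_{11}+\|h\|^2/(X_{11}-\mu)$ and $\|h\|^2=o(r_0/\sqrt\Lambda)$. Hence $\mathrm{Tr}X-\|X\|\gtrsim r_0/\sqrt\Lambda$. ∎

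### 8.9. Proof of Corollary 7.1

Consider the Gaussian model with $n=\lceil N^3\rceil$, $s=N/n$, and $x^\natural=\sqrt s\,v^\natural$. Some count exceeds one with probability $O(ns^2)$. The number of counts equal to one is within $O(ns^2)$ of $\mathrm{Poisson}(N)$ in total variation. Given $y_i=1$, the law of $a_i/\|a_i\|$ is within $O(s)$ of the POVM law. Since $ns^2\to0$, the detected directions can be coupled to equal the tomography outcomes with probability tending to one.

On this event, the optimality conditions for $\hat S$ say that $X:=(\mathbb E_nY)\hat S$ satisfies (4) with $\theta=1$. The conclusions drawn from Lemmas 8.1–8.4 in Section 8.3 therefore apply, with $r(1)^2=(1+s)p/N$. ∎
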